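# A short existence proof for variational inequalities on weakly compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Chiang's existence theorem for generalized variational inequalities. We show that such an inequality on a nonempty weakly compact convex subset of a real normed space is solvable if the associated mapping has nonempty convex values and satisfies the (WSC) condition. The proof rests only on Brouwer's theorem, the Eberlein–Šmulian theorem and separation of convex sets in $\mathbb{R}^k$. It uses no topology on the dual space, so the weak-star compactness of the values, assumed in the original theorem, can be dropped.

**Keywords** Generalized variational inequalities · (WSC) condition · Weakly compact sets · Exceptional families of elements

## 1 Introduction

Let $X$ be a real normed space, not necessarily complete, with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. Let $\Omega\subset X$ be nonempty and convex, and let $T:\Omega\to 2^{X^*}$ have graph $\mathcal G_T=\{(x,y):x\in\Omega,\ y\in T(x)\}$. A solution of the generalized variational inequality $\mathrm{GVI}(T,\Omega)$ is a pair $(\widehat x,\widehat y)\in\mathcal G_T$ with

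$$\langle \widehat y,u-\widehat x\rangle\ge 0\quad\text{for all } u\in\Omega .$$

On a closed convex cone, this is the complementarity problem $\mathrm{MCP}(T,\Omega)$. In that setting, points $x_r\in\Omega$, $r>0$, form an exceptional family of elements (EFE) if $\|x_r\|\to\infty$ as $r\to\infty$ and, for every $r$, there are $t_r>0$, $y_r\in T(x_r)$ and $z_r\in J(x_r)$ such that $y_r+t_rz_r$ is nonnegative on $\Omega$ and vanishes at $x_r$. Here $J$ is the normalized duality mapping.

Chiang [3, Theorem 3.1] proved that $\mathrm{GVI}(T,\Omega)$ is solvable when $\Omega$ is weakly compact and $T$ has nonempty, convex, weak-star compact values and satisfies a sequential condition called (WSC). That proof, the only published one we know, starts from an existence theorem of Lunsford [9] for discontinuous operators.

A shorter argument can be assembled from standard methods. László [8], treating a related single valued problem, uses the Eberlein–Šmulian theorem to make Fan's KKM lemma [4] applicable. In the multivalued case, this yields a point $\widehat x$ at which each $u$ is handled by some $y\in T(\widehat x)$. A minimax theorem such as Kneser's [7] then gives a single $y$ for all $u$. For this two-stage scheme and other results on semicontinuous or monotone mappings, see [2,11,13]. A recent treatment of upper semicontinuous mappings with compact convex values in $\mathbb{R}^N$ is [6].

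Our purpose is to reduce the proof to one application of Brouwer's theorem and one separating hyperplane in $\mathbb{R}^k$. We keep the two stages, and the devices within them are classical. The use of the Eberlein–Šmulian theorem is as in [8], the fixed point argument is Browder's [2], and the separation from an orthant is the usual proof of a finite minimax theorem, as in [5]. The point we have not seen elsewhere is that (WSC), applied to a constant sequence of base points, does the work of compactness of the values. Consequently $\Omega$ is the only compact set that has to be assumed. Quoting [4] and [7] would save a few lines. The gain over that route lies in the prerequisites and the hypotheses.

Section 2 recalls the (WSC) condition and the three classical facts we need. Section 3 contains the proof and an application to cones in reflexive Banach spaces.

## 2 The (WSC) condition

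Weak convergence in $X$ is written $x_n\xrightarrow{w}x$. Following [3], we say that $T$ satisfies the **(WSC) condition** if, whenever $(x_n,y_n)\in\mathcal G_T$ and $x_n\xrightarrow{w}x\in\Omega$, some $y\in T(x)$ satisfies

$$\liminf_{n\to\infty}\langle y_n,u-x_n\rangle\le\langle y,u-x\rangle\quad\text{for all }u\in\Omega .$$

For single valued mappings, this is the property also known as Ky Fan hemicontinuity; see [14].

The first example shows that the condition allows noncompact values. The second shows that it does not give solvability without convex values.

*Example 2.1* On $\Omega=[0,1]\subset\mathbb{R}$, let $T(0)=(-\infty,1]$ and $T(x)=\{1\}$ for $x>0$. Then $y(u-x)\le u-x$ for all $(x,y)\in\mathcal G_T$ and $u\in\Omega$. Hence (WSC) holds, always with the choice $y=1$.

*Example 2.2* On $\Omega=[-1,1]$, let $T(0)=\{-1,1\}$ and $T(x)=\{x/|x|\}$ for $x\ne0$. The graph is compact, so (WSC) holds. A solution would have to be $(-1,1)$ or $(1,-1)$, and neither pair lies in $\mathcal G_T$.

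The proof of the main theorem quotes only the following results.

**(B)** *Brouwer's theorem.* A continuous mapping of the convex hull of finitely many points of $X$ into itself has a fixed point.

**(ES)** *The Eberlein–Šmulian theorem* [10, Theorem 2.8.6]. A subset of a normed space is weakly compact if and only if every sequence in it has a subsequence converging weakly to a point of the subset.

**(S)** *Separation* [12, Theorem 11.3]. If $A,B\subset\mathbb{R}^k$ are nonempty, convex and disjoint, then there is $t\ne0$ with $t\cdot a\ge t\cdot b$ for all $a\in A$ and $b\in B$.

## 3 Existence results for GVI

Our main result is the following.

**Theorem 3.1** *Let $\Omega$ be a nonempty weakly compact convex subset of a real normed space $X$. If $T:\Omega\to2^{X^*}$ has nonempty convex values and satisfies the* (WSC) *condition, then* $\mathrm{GVI}(T,\Omega)$ *has a solution.*

This contains [3, Theorem 3.1], and differs from it in three respects.

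(1) The proof in [3] first solves the problem on every polytope in $\Omega$, by means of [9]. Here no auxiliary variational inequality is solved, and no existence theorem for such inequalities is quoted.

(2) The passage to the limit in [3] selects a cluster point of the polytope solutions, recovers it as a sequential limit for each polytope, and ends with a weak-star compactness argument. None of these steps occurs here.

(3) The values of $T$ need not be compact, closed or bounded.

We begin by allowing the functional to depend on the test point.

**Lemma 3.1** *Under the assumptions of Theorem 3.1, the sets*

$$S_u=\{x\in\Omega:\ \langle y,u-x\rangle\ge0\ \text{ for some } y\in T(x)\},\qquad u\in\Omega,$$

*have a common point.*

*Proof* Each $S_u$ contains $u$. By (ES), a sequence in $S_u$ has a subsequence converging weakly in $\Omega$, and by (WSC) its limit lies in $S_u$. By (ES) again, $S_u$ is weakly compact. In particular, it is norm closed.

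If there is no common point, then $S_{u_1}\cap\dots\cap S_{u_m}=\emptyset$ for some $u_1,\dots,u_m\in\Omega$. The continuous functions $d_i(x)=\operatorname{dist}(x,S_{u_i})$ therefore have no common zero. By (B), the mapping

$$x\longmapsto \frac{\sum_i d_i(x)\,u_i}{\sum_i d_i(x)}$$

has a fixed point $x$ in the convex hull of the $u_i$. Taking any $y\in T(x)$, we get

$$\sum_{i=1}^m d_i(x)\,\langle y,u_i-x\rangle=0 .$$

But $d_i(x)>0$ implies $x\notin S_{u_i}$, and hence $\langle y,u_i-x\rangle<0$. The sum is thus negative, a contradiction. □

*Proof of Theorem 3.1* Let $\widehat x$ belong to every $S_u$, and fix an integer $n\ge1$. The relatively weakly open sets

$$\{u\in\Omega:\langle y,u-\widehat x\rangle+1/n>0\},\qquad y\in T(\widehat x),$$

cover $\Omega$. Choose a finite subcover, given by $w_1,\dots,w_k\in T(\widehat x)$. Then the convex set

$$A=\Big\{\big(\langle w_j,u-\widehat x\rangle+1/n\big)_{j=1}^k:\ u\in\Omega\Big\}\subset\mathbb{R}^k$$

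misses $B=(-\infty,0]^k$. Take $t$ as in (S). Since $t\cdot b$ is bounded above on $B$, all $t_j\ge0$, and we may assume $\sum_jt_j=1$. Since $0\in B$, we have $t\cdot a\ge0$ on $A$. Thus $y_n=\sum_jt_jw_j$, which lies in the convex set $T(\widehat x)$, satisfies

$$\langle y_n,u-\widehat x\rangle\ge-1/n\quad\text{for all }u\in\Omega .$$

Now apply (WSC) to the sequence $(\widehat x,y_n)$. It gives $\widehat y\in T(\widehat x)$ with

$$\langle\widehat y,u-\widehat x\rangle\ \ge\ \liminf_{n\to\infty}\langle y_n,u-\widehat x\rangle\ \ge\ 0\quad\text{for all }u\in\Omega. \qquad\square$$

*Remark 3.1* Any proof of Theorem 3.1 needs a tool as strong as (B). Indeed, let $f$ be a continuous self-mapping of a nonempty compact convex set $\Omega\subset\mathbb{R}^N$. Then $T(x)=\{x-f(x)\}$ satisfies (WSC), and testing a solution with $u=f(\widehat x)$ gives $f(\widehat x)=\widehat x$.

Compactness of the values can also be removed from [3, Corollary 3.2]. The passage from truncated problems to an EFE is due to Bianchi, Hadjisavvas and Schaible [1]. We include the argument to show that it asks nothing more of the values.

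**Corollary 3.1** *Let $\Omega$ be a nonempty closed convex cone in a real reflexive Banach space $X$. If $T:\Omega\to2^{X^*}$ has nonempty convex values and satisfies the* (WSC) *condition, then* $\mathrm{MCP}(T,\Omega)$ *has a solution or $(T,\Omega)$ has an EFE.*

*Proof* For $r>0$, Theorem 3.1 applies to the restriction of $T$ to the weakly compact convex set $\{x\in\Omega:\|x\|\le r\}$. Let $(x_r,y_r)$ be a solution there. Then $x_r$ minimizes $\langle y_r,\cdot\rangle$ over $\Omega$ subject to $\frac12\|x\|^2\le\frac12r^2$. The origin satisfies this constraint strictly, and $J$ is the subdifferential of the continuous convex function $\frac12\|\cdot\|^2$. The Kuhn–Tucker theorem [15, Sect. 2.9] therefore gives $t_r\ge0$ and $z_r\in J(x_r)$ with $t_r(\|x_r\|-r)=0$ and

$$\langle y_r+t_rz_r,u-x_r\rangle\ge0\quad\text{for all }u\in\Omega .$$

If some $t_r$ is zero, then $(x_r,y_r)$ solves $\mathrm{MCP}(T,\Omega)$. Otherwise $\|x_r\|=r$ for every $r$. The choices $u=0$ and $u=2x_r$ show that $y_r+t_rz_r$ vanishes at $x_r$, and the displayed inequality then says that it is nonnegative on $\Omega$. So the points $x_r$ form an EFE. □
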